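Claude

*Autonomous unpublished manuscript*

Research article

# Local convergence of the partial symmetric regularized ADMM for split feasibility problems with two non-convex semi-algebraic sets

**Abstract:** We study the partial symmetric regularized alternating direction method of multipliers (ADMM) for the problem $x\in C$, $Ax\in Q$, where both $C$ and $Q$ are arbitrary closed semi-algebraic sets. Suppose that $A$ has full row rank, the dual step sizes satisfy $\gamma,s\le1$ and $0<\gamma+s<2$, and the quadratic part of the $x$-subproblem is positive definite. We prove that, for every penalty parameter, each sequence started near a solution with a small multiplier converges to a solution at a polynomial rate. No convexity, regularity or transversality of the sets is required. In particular, relaxed averaged alternating reflections converge locally near any common point of two closed semi-algebraic sets, for every relaxation parameter in $(0,1)$. The proof replaces the augmented Lagrangian function by a logarithmic Fejér potential. Two examples show the limits of the result: the method can cycle away from the solution set, and without the rank condition the classical ADMM can be repelled from an isolated solution.

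**Keywords:** non-convex split feasibility problems; alternating direction method of multipliers; semi-algebraic sets; Lipschitz stratification; convergence rate

**Mathematics Subject Classification:** 47J25, 90C26, 14P10

## 1. Introduction

Given closed sets $C\subset\mathbb R^n$, $Q\subset\mathbb R^m$ and a matrix $A\in\mathbb R^{m\times n}$, the split feasibility problem (SFP) is

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$

The convex case goes back to Censor and Elfving [1] and Byrne [2]. Constraints on sparsity, rank or magnitude lead to non-convex sets, which are usually semi-algebraic. Gibali et al. [3] treated the non-convex SFP through several models, among them

$$\min\ d_C^2(x)+\delta_Q(y)\quad\text{s.t.}\quad Ax=y. \tag{1.2}$$

For (1.2), Zhao et al. [4] proposed the partial symmetric regularized ADMM (PSRADMM), which updates the multiplier twice per iteration, as in [5].

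The analyses of (1.2) in [3, 4] assume that $C$ is convex. Then $\nabla d_C^2$ is Lipschitz continuous, a large penalty is used to make the augmented Lagrangian function decrease, and the Kurdyka–Łojasiewicz (KL) property gives convergence to a critical point. The feasibility results of Li and Pong [6] and of Themelis and Patrinos [7] need the same convexity. However, the experiments in [4] take $C$ to be a set of sparse vectors, and it is asserted there, without proof, that the algorithm remains valid for non-convex $C$ and convex $Q$. In that case $d_C^2$ has concave kinks and the descent argument is lost.

The same difficulty arises for the relaxed averaged alternating reflections (RAAR) of Luke [8], a standard method in phase retrieval and a special case of the algorithm. Local convergence of RAAR and of the Douglas–Rachford method is known under regularity conditions on the sets and on their intersection [9–12], and Douglas–Rachford has also been analyzed for finite unions of convex sets [13]. Recent work on non-convex splitting without a smooth block includes [14, 15]. For arbitrary semi-algebraic sets, results are available for alternating projections and their variants [16–18], but these methods decrease a merit function. To our knowledge, local convergence of ADMM or RAAR for two arbitrary semi-algebraic sets has remained open.

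In this article we prove it for every penalty parameter, under the rank and parameter conditions of Assumption 1 (Theorems 2 and 3). We also show that the word "local" cannot be removed (Example 1), and that the rank condition cannot be dropped (Example 2).

Our approach is to carry the Fejér argument of the convex theory over to semi-algebraic sets. The function $\frac12\|x-p\|^2$, with $p$ a solution, is unsuitable because its gradient is not tangent to the sets. In contrast, the planar field $(x_1\log\frac1{|x_1|},\,x_2\log\frac1{|x_2|})$ is tangent to all the curves $x_2=x_1^a$ at once. Theorem 1 constructs a gradient field of this kind for arbitrary semi-algebraic sets. It multiplies the gain in the convex estimate by a large logarithm, which absorbs all errors due to non-convexity.

The use of Whitney's extension theorem to make a gradient tangent to given sets is due to Kirchheim, Kopecká and Müller [19], who treated subspaces. Lipschitz stratifications were applied to subgradient sequences by Lai and Song [20].

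The paper is organized as follows. Section 2 collects the tools. Section 3 presents the algorithm, the potential and the convergence theorem. Section 4 gives the rates, and Section 5 contains the two examples.

## 2. Preliminaries

For a positive semidefinite matrix $G$, write $\|x\|_G^2=\langle x,Gx\rangle$. For a set $X$, let $d_X$, $P_X$ and $\delta_X$ denote the distance function, the set-valued projection and the indicator function. The Fréchet normal cone $N_X(y)$ consists of the vectors $\nu$ with $\langle\nu,x-y\rangle\le o(\|x-y\|)$ for $x\in X$. A set is semi-algebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Put

$$\Lambda(v)=v\log\frac1{\|v\|},\qquad \psi(t)=\frac{t^2}2\log\frac1t,$$

with $\Lambda(0)=0$ and $\psi(0)=0$. Since $t\log t$ is bounded on bounded intervals,

$$\Lambda(v)=v\log\tfrac1\sigma+O(\sigma),\qquad \psi(t)=\tfrac{t^2}2\log\tfrac1\sigma+O(\sigma^2)\qquad\text{if }\|v\|,\,t=O(\sigma). \tag{2.1}$$

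**Definition 1.** A *filtration* of a closed ball $B\subset\mathbb R^n$ consists of closed sets $\emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_n=B$, with $Z_0$ finite and non-empty, and a $j$-dimensional subspace $T_x$ for each $x\in Z_j\setminus Z_{j-1}$. We write $d_j=d_{Z_j}$, and $\Pi_x$, $\Pi_x^\perp$ for the orthogonal projections onto $T_x$, $T_x^\perp$. A vector field $\eta$ is *tangent* if $\eta(x)\in T_x$ wherever it is defined.

The filtration has the *extension property* with constant $K$ if, whenever $Z_{j-1}\subset W\subset Z_j$, each $L$-Lipschitz tangent field on $W$ extends to a $KL$-Lipschitz tangent field on $B$.

We use five known results.

**Lemma 1.** [21, 22] (Lipschitz stratification in the sense of Mostowski) Let finitely many semi-algebraic subsets of $B$ be given, one of them a single point. Then $B$ has a semi-algebraic filtration with the extension property such that each $Z_j\setminus Z_{j-1}$ is empty or a $C^1$ manifold with tangent spaces $T_x$, and each given subset is a union of connected components of these manifolds.

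**Lemma 2.** [23] Every bounded semi-algebraic set is a finite union of sets $\Sigma$ with the following property. Any $x,y\in\Sigma$ can be joined in $\Sigma$ by a curve of length at most $K\|x-y\|$, where $K$ is a constant.

**Lemma 3.** [24] (Uniformization) Let $Y$ be a compact semi-algebraic set and let $g_1,\dots,g_q$ be polynomials. There is an analytic map $\phi$ from a compact real analytic manifold onto $Y$ such that, in suitable coordinates near each point, every $g_i\circ\phi$ is either zero or a monomial times a non-vanishing analytic function.

**Lemma 4.** [24] (Łojasiewicz inequality) If $X,Y$ are closed semi-algebraic sets with $X\cap Y\ne\emptyset$, there are $K>0$ and $a\in(0,1]$ such that $d_{X\cap Y}\le K(d_X+d_Y)^a$ on $B$.

**Lemma 5.** [25] (Whitney extension) Let $Y\subset\mathbb R^n$, and let $f:Y\to\mathbb R^n$ satisfy

$$\|f(x)-f(y)\|\le L\|x-y\|,\qquad |\langle f(x),y-x\rangle|\le L\|x-y\|^2\qquad(x,y\in Y).$$

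Then there is a function $U$ on $\mathbb R^n$ with $U=0$ and $\nabla U=f$ on $Y$, and with $\nabla U$ being $KL$-Lipschitz, where $K$ depends only on $n$.

## 3. Non-convex split feasibility problems

We allow a proximal term in both subproblems.

**Algorithm 1.** Choose $\beta>0$, step sizes $\gamma,s$, symmetric matrices $G,H\succeq0$, and a starting point. Generate $\omega^k=(x^k,y^k,\lambda^k)$ by

$$y^{k+1}\in\arg\min_{y\in Q}\Big\{\langle\lambda^k,y\rangle+\tfrac\beta2\|Ax^k-y\|^2+\tfrac12\|y-y^k\|_G^2\Big\},\tag{3.1a}$$

$$\lambda^{k+\frac12}=\lambda^k-\gamma\beta(Ax^k-y^{k+1}),\tag{3.1b}$$

$$x^{k+1}\in\arg\min_x\Big\{d_C^2(x)-\langle\lambda^{k+\frac12},Ax\rangle+\tfrac\beta2\|Ax-y^{k+1}\|^2+\tfrac12\|x-x^k\|_H^2\Big\},\tag{3.1c}$$

$$\lambda^{k+1}=\lambda^{k+\frac12}-s\beta(Ax^{k+1}-y^{k+1}).\tag{3.1d}$$

Any global minimizers may be selected. Put $\Delta x^k=x^{k+1}-x^k$, $\Delta y^k=y^{k+1}-y^k$ and

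$$\rho^k=Ax^k-y^{k+1},\qquad r^k=Ax^{k+1}-y^{k+1},\qquad\tilde\lambda^k=\lambda^k-\gamma\beta\rho^k-\beta r^k.$$

Take $c^k\in P_C(x^{k+1})$. The point $x^{k+1}$ remains a minimizer in (3.1c) when $d_C^2(x)$ is replaced by its majorant $\|x-c^k\|^2$. The optimality conditions therefore give

$$g^k:=-\lambda^k+\beta\rho^k-G\Delta y^k\in N_Q(y^{k+1}),\tag{3.2a}$$

$$h^k:=A^T\tilde\lambda^k-H\Delta x^k=2(x^{k+1}-c^k)\in N_C(c^k),\tag{3.2b}$$

$$\lambda^{k+1}=\tilde\lambda^k+(1-s)\beta r^k.\tag{3.2c}$$

**Assumption 1.**

(1) $C$ and $Q$ are closed and semi-algebraic, and the solution set $S$ of (1.1) is non-empty.

(2) $A$ has full row rank.

(3) $\gamma\le1$, $s\le1$ and $0<\tau:=\gamma+s<2$.

(4) $H+A^TA\succ0$.

**Remark 1.** Under Assumption 1 both subproblems have minimizers. The choice $H=0$ is the PSRADMM of [4], and $(\gamma,s,G)=(0,1,0)$ is the weighted proximal ADMM of [3]. If $G$ and $H+\beta A^TA$ are multiples of the identity, an iteration needs only one projection onto each set and products with $A$ and $A^T$.

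Let $X_1=C$ and $X_2=A^{-1}(Q)$, so that $S=X_1\cap X_2$. The next lemma extracts from the convex analysis of symmetric ADMM (cf. [5]) the part that does not use convexity.

**Lemma 6.** Under Assumption 1 there are a matrix $M\succ0$ and a constant $K$ with the following property. To every sequence generated by Algorithm 1 one can attach $u^k\in\mathbb R^n$, $p_i^k\in X_i$, $\nu_i^k\in N_{X_i}(p_i^k)$ and $e_k,\sigma_k\ge0$ such that:

(1) $M(u^{k+1}-u^k)=-\nu_1^k-\nu_2^k$.

(2) $e_{k+1}-e_k+\sum_{i=1}^2\big\langle\nu_i^k,\ p_i^k-\tfrac12(u^k+u^{k+1})\big\rangle\le-\sigma_k^2$.

(3) The numbers $\sqrt{e_k}$, $\sqrt{e_{k+1}}$ and the norms of $\nu_i^k$, $p_i^k-u^k$, $x^k-u^k$, $\rho^k$, $\lambda^k$ are at most $K\sigma_k$.

(4) $\sigma_k\le K(\|u^k-w\|+\sqrt{e_k})\le K^2\|\omega^k-(w,Aw,0)\|$ for all $w\in S$.

*Proof.* For $w\in\mathbb R^n$ define

$$E_k(w)=\tfrac{\beta(1-\gamma)}2\|A(x^k-w)\|^2+\tfrac1{2\tau\beta}\|\lambda^k-\gamma\beta A(x^k-w)\|^2+\tfrac12\|y^k-Aw\|_G^2+\tfrac12\|x^k-w\|_H^2,$$

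$$D_k=\tfrac{\beta(1-\gamma)}2\|\rho^k\|^2+\tfrac{\beta(1-s)}2\|r^k\|^2+\tfrac12\|\Delta y^k\|_G^2+\tfrac12\|\Delta x^k\|_H^2+\tfrac12\|h^k\|^2.$$

Put $p_1^k=c^k$, $\nu_1^k=h^k$, $p_2^k=x^{k+1}-A^T(AA^T)^{-1}r^k$ and $\nu_2^k=A^Tg^k$. Then $Ap_2^k=y^{k+1}$ and $\nu_i^k\in N_{X_i}(p_i^k)$. We claim that

$$E_{k+1}(w)-E_k(w)+\sum_{i=1}^2\langle\nu_i^k,p_i^k-w\rangle=-D_k.\tag{3.3}$$

Write $a=A(x^{k+1}-w)$ and omit the index $k$. We have $A\Delta x=r-\rho$, and the vector in the second term of $E_k$ changes by $-\tau\beta r$. So the first two terms of $E_k$ increase by

$$\beta(1-\gamma)\big(\langle a,r-\rho\rangle-\tfrac12\|r-\rho\|^2\big)-\langle\lambda-\gamma\beta(a-r+\rho),r\rangle+\tfrac{\tau\beta}2\|r\|^2.$$

Adding $\langle a-r,\beta\rho-\lambda\rangle+\langle a,\tilde\lambda\rangle$ leaves $-\frac{\beta(1-\gamma)}2\|\rho\|^2-\frac{\beta(1-s)}2\|r\|^2$. The last two terms of $E_k$ increase by

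$$\langle G\Delta y,y^{k+1}-Aw\rangle-\tfrac12\|\Delta y\|_G^2+\langle H\Delta x,x^{k+1}-w\rangle-\tfrac12\|\Delta x\|_H^2.$$

Together with (3.2) and $\langle h,x^{k+1}-c\rangle=\frac12\|h\|^2$, this gives (3.3).

The Hessian of $E_k$ is

$$M=A^T\big(\beta(1-\gamma+\gamma^2/\tau)I+G\big)A+H\succ0.$$

Let $u^k$ minimize $E_k$. Differentiating (3.3) in $w$ gives (1).

Since $A^T$ is injective, (3.2b) and (3.2c) show that $\|\tilde\lambda^k\|^2$ and $\|\lambda^{k+1}\|^2$ are $O(D_k)$. Fix a constant $\varepsilon>0$ with $\varepsilon\|\lambda^{k+1}\|^2\le D_k/2$, and set

$$e_k=\min E_k+\varepsilon\|\lambda^k\|^2,\qquad\sigma_k^2=\tfrac12D_k+\varepsilon\|\lambda^k\|^2.$$

Then (3.3) with $w=\frac12(u^k+u^{k+1})$ gives (2).

The vectors $\lambda^k$, $\tilde\lambda^k$, $h^k$, $G^{1/2}\Delta y^k$ and $H^{1/2}\Delta x^k$ are $O(\sigma_k)$. If $\gamma<1$, so is $\rho^k$. If $\gamma=1$, then $s<1$, and so is $r^k$. In either case, the definition of $\tilde\lambda^k$ shows that both $\rho^k$ and $r^k$ are $O(\sigma_k)$. Hence $g^k$, $A\Delta x^k$ and $\Delta x^k$ are $O(\sigma_k)$. Moreover,

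$$E_k(x^k)=\tfrac1{2\tau\beta}\|\lambda^k\|^2+\tfrac12\|\Delta y^k+\rho^k\|_G^2=O(\sigma_k^2).$$

This bounds $x^k-u^k$ and $e_k$, and therefore $p_i^k-u^k$. Then (1) and (2) bound $e_{k+1}$, which proves (3).

Finally, let $w\in S$ and put

$$F=E_k(w)+\varepsilon\|\lambda^k\|^2=\tfrac12\|u^k-w\|_M^2+e_k.$$

The vectors $\lambda^k$, $A(x^k-w)$, $G^{1/2}(y^k-Aw)$ and $H^{1/2}(x^k-w)$ are $O(\sqrt F)$. Complete the square in (3.1a) and compare $y^{k+1}$ with $Aw$. This shows that $\rho^k$ and $G^{1/2}\Delta y^k$ are $O(\sqrt F)$. Comparing $x^{k+1}$ with $w$ in (3.1c) gives the same bound for $h^k$, $r^k$ and $H^{1/2}\Delta x^k$. Thus $\sigma_k^2=O(F)$. Also $F=O(\|\omega^k-(w,Aw,0)\|^2)$, and (4) follows. □

The substitution $x\mapsto M^{1/2}x$, $\nu\mapsto M^{-1/2}\nu$ preserves semi-algebraic sets, normal vectors and, up to constants, properties (1)–(4). We therefore take $M=I$ from now on.

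We now construct the potential. Fix $\bar x\in S$ and let $B$ be the closed ball of radius $\frac14$ about $\bar x$. Apply Lemma 1 to $X_1\cap B$, $X_2\cap B$ and $\{\bar x\}$, and call the result the *basic filtration*. Then $\bar x\in Z_0$ and

$$N_{X_i}(y)\subset T_y^\perp\qquad(y\in X_i\cap B).\tag{3.4}$$

For $p\in Z_l\setminus Z_{l-1}$, put $\delta(p)=d_{l-1}(p)$ if $l\ge1$, and $\delta(p)=1$ if $l=0$. Let $L(p)=1+\log(1/\delta(p))$.

**Lemma 7.** Consider any filtration with the extension property, and let $x\in Z_j\setminus Z_{j-1}$ with $j\ge1$. The following hold, with constants depending only on $n$ and the extension constant.

(1) $\|\Pi_y^\perp\Pi_x\|=O(\|x-y\|/d_{j-1}(x))$ for all $y\in B$. If $y\in Z_j\setminus Z_{j-1}$, the same bound holds for $\|\Pi_x-\Pi_y\|$.

(2) Let $q_i\in P_{Z_i}(x)$, and suppose that $\|\Pi_{q_i}^\perp v\|\le L\,d_i(x)$ for $0\le i<j$. Then $\|\Pi_x^\perp v\|=O(L\,d_{j-1}(x))$, and there is an $O(L)$-Lipschitz tangent field $\eta$ on $B$ with $\eta(x)=\Pi_xv$.

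*Proof.* Extending a field that vanishes on $Z_{i-1}$ gives the following fact.

(∗) If $z\in Z_i\setminus Z_{i-1}$, $i\ge1$ and $b\in T_z$, there is a tangent field on $B$ with value $b$ at $z$ and Lipschitz constant $O(\|b\|/d_{i-1}(z))$.

Taking $z=x$ and evaluating this field at $y$ gives the first bound in (1). For subspaces of equal dimension, $\|\Pi_x-\Pi_y\|=\|\Pi_y^\perp\Pi_x\|$.

For (2), we construct $O(L)$-Lipschitz tangent fields $\eta_i$, $0\le i<j$, with $\|\eta_i(x)-v\|=O(L\,d_i(x))$. Take $\eta_0=0$. If $d_i(x)\ge d_{i-1}(x)/2$, take $\eta_i=\eta_{i-1}$.

Otherwise $d_{i-1}(q_i)\ge d_{i-1}(x)/2$, while the tangent vector $\Pi_{q_i}v-\eta_{i-1}(q_i)$ has norm $O(L\,d_{i-1}(x))$. Adding the field given by (∗), we obtain $\eta_i$ with $\eta_i(q_i)=\Pi_{q_i}v$. This field satisfies the required bound.

Finally, $\|\Pi_x^\perp v\|\le\|v-\eta_{j-1}(x)\|$, and one more correction by (∗), at $z=x$, gives $\eta$. □

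**Lemma 8.** For each $p\in B$ there is a filtration that satisfies (3.4), has $p\in Z_0$, and has the following properties, with constants independent of $p$.

(1) It has the extension property.

(2) $B$ is the union of a bounded number of sets, called *sheets*. Each sheet is either a point of $Z_0$ or a subset $\Sigma$ of some $Z_j\setminus Z_{j-1}$, $j\ge1$, such that
$$\|\Pi_x^\perp(y-x)\|=O(\|x-y\|^2/d_{j-1}(x))\qquad(x,y\in\Sigma).$$

(3) On any set of at most $n+2$ points of $B$ there is a tangent field $\xi$ with
$$\xi(x)-\xi(y)=\Lambda(x-y)+O(L(p)\|x-y\|).$$

*Proof.* We first treat the basic filtration. It satisfies (1). Apply Lemma 2 to each $Z_j\setminus Z_{j-1}$. The velocity of a curve in this manifold is tangent almost everywhere, so integrating Lemma 7(1) along the joining curve gives (2).

Next we prove (3) for the basic filtration, for $2n+3$ points and with $1$ in place of $L(p)$. Let $\mathcal M$ be a product of $2n+3$ of the manifolds $Z_j\setminus Z_{j-1}$. There are finitely many such products. Apply Lemma 3 to the closure of $\mathcal M$ and to the coordinates of all differences $z_a-z_b$ of the factors. Cover the compact manifold by finitely many relatively compact subsets of the resulting charts.

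Given $(z_a)\in\mathcal M$, choose a preimage $t$ in one of these subsets, and let $\mathcal E$ be the bounded vector with components $t_i\log(1/|t_i|)$. If $g=g_0\prod t_i^{\alpha_i}$ with $g_0$ non-vanishing, then

$$dg(\mathcal E)=g\log(1/|g|)+O(|g|),$$

and both sides are zero where $g=0$. Let $\xi(z_a)$ be the $a$-th block of $d\phi(\mathcal E)$. It is tangent, because $\mathcal M$ is open in its closure. Apply the last formula to each coordinate of $z_a-z_b$, and use (2.1) with $\sigma=\|z_a-z_b\|$. This gives the estimate. It also shows that equal points receive equal vectors.

If $p\in Z_0$, we are done. Otherwise let $p\in Z_l\setminus Z_{l-1}$ with $l\ge1$. Add $p$ to every $Z_j$, $j\ge0$, and replace $T_p$ by $\{0\}$. Property (3.4) persists. So does (2), once $p$ is removed from the sheets containing it and made a sheet by itself.

To check (1), let $\eta$ be an $L$-Lipschitz tangent field on a set $W$ with $Z_{j-1}\cup\{p\}\subset W\subset Z_j\cup\{p\}$, where $j\ge1$ and $\eta(p)=0$. The case $j=0$ is trivial. If $l\le j$, the basic extension property applies directly. If $l>j$, extend the restriction of $\eta$ to $W\setminus\{p\}$, and let $R>0$ be the distance from $p$ to this set. The extension has norm $O(LR)$ within distance $R$ of $p$. Multiplying it by $\min\{1,\|\cdot-p\|/R\}$ gives the required field.

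To check (3), take the field $\xi$ of the basic filtration on the given points together with $p$ and points $q_i\in P_{Z_i}(p)$, $i<l$. Then

$$\|\Pi_{q_i}^\perp\xi(p)\|\le\|\xi(p)-\xi(q_i)\|=O(L(p)\,d_i(p)).$$

Lemma 7(2) gives an $O(L(p))$-Lipschitz tangent field $\eta$ with $\eta(p)=\xi(p)$. The field $\xi-\eta$ vanishes at $p$ and satisfies (3). □

**Theorem 1.** (Logarithmic Fejér potential) There is a constant $K$ such that, for each $p\in B$, some $C^1$ function $V$ satisfies

$$|V(x)-\psi(\|x-p\|)|\le KL(p)\|x-p\|^2,\tag{3.5}$$

$$|\langle\nabla V(x)-\Lambda(x-y),\nu\rangle|\le KL(p)\|x-y\|\,\|\nu\|\tag{3.6}$$

for all $x\in B$, $y\in X_i\cap B$, $\nu\in N_{X_i}(y)$ and $i=1,2$.

*Proof.* We use the filtration of Lemma 8 and write $L=L(p)$.

**Step 1.** We construct a $C^1$ function $V$ such that

$$\Pi_y^\perp\big(\nabla V(x)-\nabla V(y)-\Lambda(x-y)\big)=O(L\|x-y\|)\qquad(x,y\in B).\tag{3.7}$$

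Take a smooth function $\chi$, supported in a ball of radius $R\ge1$ about $0$, whose translates by $\mathbb Z^n$ sum to $1$. Let $t\in\{1,e^{-1},e^{-2},\dots\}$. For each $a\in t\mathbb Z^n$ whose closed $2Rt$-ball meets $B$, choose a point $z_a$ of this ball that lies in $Z_j$ with $j$ as small as possible. Put

$$\varphi_t(x)=\sum_a\chi\Big(\frac{x-a}t\Big)\,\frac12\|\Pi_{z_a}^\perp(x-z_a)\|^2,\qquad V=\sum_t\varphi_t.$$

The derivatives of $\varphi_t$ of order $i\le3$ are $O(t^{2-i})$, so $V$ is $C^1$.

Fix $y\in B$ and a unit vector $\nu\in T_y^\perp$. Let

$$b_t=\max_\Sigma\ \min\{d_\Sigma(y)/t,\ t/d_\Sigma(y)\},$$

where $\Sigma$ runs over the sheets. Since their number is bounded, $\sum_tb_t=O(1)$. We claim that

$$\nabla^2\varphi_t(y)\nu=\nu+O(b_t).\tag{3.8}$$

This is trivial if $b_t\ge1/(4R)$. Otherwise take any $b\in(b_t,1/(4R))$. Each sheet is either *near*, with $d_\Sigma(y)<bt$, or *far*, with $d_\Sigma(y)>t/b$. Let $j$ be the least index for which $Z_j$ contains a near sheet.

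If $\|a-y\|\le Rt$, then the $2Rt$-ball about $a$ meets every near sheet and no far sheet. Hence $z_a$ lies on a near sheet in $Z_j\setminus Z_{j-1}$. If $j\ge1$, then $d_{j-1}(z_a)\ge t/(4b)$, and Lemmas 8(2) and 7(1) give

$$\|\Pi_{z_a}^\perp(y-z_a)\|=O(bt),\qquad\|\Pi_{z_a}\nu\|=O(b).$$

If $j=0$, these bounds are immediate. The first bound shows that the terms of $\nabla^2\varphi_t(y)$ containing a derivative of $\chi$ are $O(b)$. The second shows that the remaining terms send $\nu$ to $\nu+O(b)$. Letting $b\downarrow b_t$ proves (3.8).

Now let $\sigma=\|x-y\|>0$. Taylor's formula gives

$$\langle\nabla V(x)-\nabla V(y),\nu\rangle=\sum_{t<\sigma}O(t)+\sum_{t\ge\sigma}\Big(\langle x-y,\nu\rangle+O\big(\sigma b_t+\sigma^2/t\big)\Big).$$

The second sum has $\log(1/\sigma)+O(1)$ terms, and (3.7) follows.

**Step 2.** We make $\nabla V$ tangent, one sheet at a time, in order of increasing $j$. Each correction will have an $O(L)$-Lipschitz gradient, so it preserves (3.7).

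Suppose that $\nabla V$ is tangent on the union $Y$ of the sheets already treated. Let $\Sigma\subset Z_j\setminus Z_{j-1}$ be the next sheet, so that $Z_{j-1}\subset Y\subset Z_j$. Put $f(x)=\Pi_x^\perp\nabla V(x)$, which vanishes on $Y$. We show that $f$ is $O(L)$-Lipschitz on $Z_j$.

For any field $\xi$ as in Lemma 8(3), equation (3.7) gives

$$\Pi_y^\perp\big(\nabla V(x)-\xi(x)\big)=f(y)+O(L\|x-y\|)\tag{3.9}$$

at the points where $\xi$ is defined. If $j=0$, then $\xi=0$ and $\Pi_y^\perp=I$, so (3.9) is the assertion.

Let $j\ge1$, $x\in Z_j\setminus Z_{j-1}$ and $y\in Z_j$. Take $\xi$ on $x$, $y$ and points $q_i\in P_{Z_i}(x)$, $i<j$. Set $v=\nabla V(x)-\xi(x)$. Since $f(q_i)=0$, equation (3.9) gives $\Pi_{q_i}^\perp v=O(L\,d_i(x))$. By Lemma 7(2),

$$f(x)=\Pi_x^\perp v=O(L\,d_{j-1}(x)),\tag{3.10}$$

and $v=f(x)+\eta(x)$ for an $O(L)$-Lipschitz tangent field $\eta$. If $y\in Z_{j-1}$, then (3.10) is the Lipschitz estimate. Otherwise, (3.9), (3.10) and Lemma 7(1) give

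$$f(y)-f(x)=(\Pi_y^\perp-\Pi_x^\perp)f(x)+\Pi_y^\perp(\eta(x)-\eta(y))+O(L\|x-y\|)=O(L\|x-y\|).$$

We also have $\langle f(x),y-x\rangle=O(L\|x-y\|^2)$ on $Y\cup\Sigma$. If one of the two points lies in $Y$, this follows from the Lipschitz bound. For distinct points of $\Sigma$, it follows from $f(x)\in T_x^\perp$, (3.10) and Lemma 8(2).

Lemma 5 now gives a function $U$ with an $O(L)$-Lipschitz gradient and $\nabla U=f$ on $Y\cup\Sigma$. Replace $V$ by $V-U$. Its gradient is tangent on $Y\cup\Sigma$.

After a bounded number of corrections, $\nabla V$ is tangent on all of $B$. Then (3.4) and (3.7) give (3.6). Since $T_p=\{0\}$, equation (3.7) also gives $\nabla V(x)=\Lambda(x-p)+O(L\|x-p\|)$. Normalize $V(p)=0$ and integrate along a segment to obtain (3.5). □

The next lemma takes the place of the descent of the augmented Lagrangian function. For $p\in S$ with $\|p-\bar x\|\le\frac18$, take $V$ from Theorem 1 and put

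$$R_k=(\|u^k-p\|^2+2e_k)^{1/2},\qquad\Phi_k=V(u^k)+2\psi(\sqrt{e_k}).$$

**Lemma 9.** Under Assumption 1 there is $K_1\ge1$, independent of $p$ and of the sequence, with the following property. If $R_l\le\varrho(p):=\exp(-K_1L(p))$ for some $l$, then for all $k\ge l$,

$$R_k\le3R_l,\qquad\tfrac12\psi(R_k)\le\Phi_k\le2\psi(R_k),\qquad\Phi_{k+1}\le\Phi_k-\psi(\sigma_k).\tag{3.11}$$

*Proof.* Write $L=L(p)$ and suppose that $R_k\le3\varrho(p)$. By Lemma 6, $\sigma_k$ and $R_{k+1}$ are $O(R_k)$. So, for large $K_1$, the points $u^k$, $u^{k+1}$, $p_i^k$ lie in $B$, and the numbers $\sigma_k$, $R_k$, $R_{k+1}$ are at most $\exp(-K_1L/2)$.

By (3.5) and (2.1), $\Phi_k=\psi(R_k)+O(LR_k^2)$, and likewise at $k+1$. For large $K_1$, this gives the middle inequalities of (3.11) at both indices.

If $\sigma_k=0$, then $\Phi_{k+1}=\Phi_k$. Otherwise put $u_\theta=u^k+\theta(u^{k+1}-u^k)$. By Lemma 6(1), Lemma 6(3), (3.6) and (2.1),

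$$\begin{aligned}V(u^{k+1})-V(u^k)&=-\sum_i\int_0^1\langle\nabla V(u_\theta),\nu_i^k\rangle\,d\theta\\&=\log\frac1{\sigma_k}\sum_i\Big\langle\nu_i^k,\ p_i^k-\frac{u^k+u^{k+1}}2\Big\rangle+O(L\sigma_k^2).\end{aligned}$$

By (2.1), the second term of $\Phi_k$ changes by $(e_{k+1}-e_k)\log(1/\sigma_k)+O(\sigma_k^2)$. Lemma 6(2) therefore gives

$$\Phi_{k+1}-\Phi_k\le-\sigma_k^2\big(\log(1/\sigma_k)-O(L)\big)\le-\psi(\sigma_k)$$

for large $K_1$. Inductively,

$$\psi(R_{k+1})\le2\Phi_{k+1}\le2\Phi_l\le4\psi(R_l)\le\psi(3R_l).$$

Since $\psi$ is increasing near $0$, we get $R_{k+1}\le3R_l$, and the induction continues. □

**Theorem 2.** (Local convergence) Let Assumption 1 hold. Let $\bar x\in S$ and $\bar\omega=(\bar x,A\bar x,0)$. There are $\varepsilon,K>0$ such that every sequence generated by Algorithm 1 with $\|\omega^0-\bar\omega\|\le\varepsilon$ satisfies the following.

(1) $\|\omega^k-\bar\omega\|\le K\|\omega^0-\bar\omega\|$ for all $k$.

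(2) $\omega^k$ converges to $\omega^*=(x^*,Ax^*,0)$, where $x^*$ solves (1.1).

*Proof.* Apply Lemma 9 with $p=\bar x$ and $l=0$. Parts (3) and (4) of Lemma 6 then give (1).

By (3.11), $\sum_k\psi(\sigma_k)<\infty$. Hence $\sigma_k\to0$ and $e_k\to0$. Let $x^*$ be a cluster point of $\{u^k\}$. Since $d_{X_i}(u^k)=O(\sigma_k)$, we have $x^*\in S$. For small $\varepsilon$, also $\|x^*-\bar x\|\le\frac18$.

Now apply Lemma 9 with $p=x^*$. The corresponding $R_l$ tends to zero along a subsequence, so $R_k\to0$. Thus $u^k\to x^*$, and Lemma 6(3) gives (2). □

If $H=0$ and $A$ is not injective, (3.1c) need not determine the component of $x^{k+1}$ in $\ker A$. The remaining variables still converge.

**Corollary 1.** Let $H=0$, let parts (1)–(3) of Assumption 1 hold, and let $\bar x\in S$. For every sequence satisfying (3.1) that starts sufficiently near $\bar\omega$, the triple $(Ax^k,y^k,\lambda^k)$ converges to some $(y^*,y^*,0)$, and $d_C(x^k)\to0$. Every cluster point of $\{x^k\}$ solves (1.1).

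*Proof.* Let $\Pi$ be the orthogonal projection onto $(\ker A)^\perp$, and let $C'$ be the closure of $\Pi C$. Minimality in (3.1c) along $\ker A$ gives $d_C(x^k)=d_{C'}(\Pi x^k)$ for $k\ge1$. Hence $(\Pi x^k,y^k,\lambda^k)$ is a sequence of Algorithm 1 for $C'$, $Q$ and the invertible restriction of $A$ to $(\ker A)^\perp$. Apply Theorem 2. □

**Corollary 2.** Let $C,Q\subset\mathbb R^n$ be closed and semi-algebraic, let $\bar x\in C\cap Q$, and let $\alpha\in(0,1)$. Every RAAR sequence

$$y^{k+1}\in P_Q(z^k),\qquad c^k\in P_C(2y^{k+1}-z^k),\qquad z^{k+1}=\alpha(z^k+c^k)+(1-2\alpha)y^{k+1}\tag{3.12}$$

that starts sufficiently near $\bar x$ converges to a point of $C\cap Q$.

*Proof.* Take $A=I$, $G=H=0$, $(\gamma,s)=(1,0)$ and $\beta=2(1-\alpha)/\alpha$. Start at $(z^0,z^0,0)$ and put $z^k=x^k-\lambda^k/\beta$. Then (3.1a) reads $y^{k+1}\in P_Q(z^k)$. The minimizers in (3.1c) are the points $\alpha c+(1-\alpha)(2y^{k+1}-z^k)$ with $c\in P_C(2y^{k+1}-z^k)$. Since $z^{k+1}=z^k+x^{k+1}-y^{k+1}$, Algorithm 1 becomes (3.12). □

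**Remark 2.** Applying Corollary 2 to $C\times Q$ and the graph of $A$ gives a locally convergent method for every feasible semi-algebraic SFP, whatever the rank of $A$.

## 4. Convergence rate analysis

The radius $\varrho(p)$ in Lemma 9 is a fixed power of $\delta(p)$, up to a constant factor. This gives a rate even when the solution set is singular.

**Theorem 3.** In the setting of Theorem 2, the following hold for sufficiently small $\varepsilon$.

(1) There is $\kappa>0$, independent of the sequence, such that $\|\omega^k-\omega^*\|=O(k^{-\kappa})$.

(2) Suppose in addition that $d_C(x)+d_Q(Ax)\ge c\|x-\bar x\|^q$ near $\bar x$, where $c>0$ and $q\ge1$. If $q=1$, then $\omega^k\to\bar\omega$ R-linearly. If $q>1$, then $\|\omega^k-\bar\omega\|=O(k^{-1/(2q-2)})$.

*Proof.* (1) Fix $k$ and put $\epsilon_k=d_S(u^k)+\sqrt{e_k}$. We look for $p\in S$ such that the corresponding $R_k$ satisfies

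$$R_k\le\varrho(p),\qquad R_k=O(\epsilon_k^{\,b}),\tag{4.1}$$

where $b\in(0,1]$ is a constant.

Start with $p\in P_S(u^k)$, for which $R_k\le2\epsilon_k$. If $R_k>\varrho(p)$, then $\delta(p)\le eR_k^{1/K_1}<1$. So $p\in Z_l\setminus Z_{l-1}$ for some $l\ge1$ in the basic filtration. Lemma 4, applied to $S$ and $Z_{l-1}$, gives a point of $S\cap Z_{l-1}$ within $O(\delta(p)^a)$ of $p$. Replace $p$ by this point. The new value of $R_k$ is at most a constant times the old value raised to the power $a/K_1$.

Each replacement lowers $l$, so there are at most $n$ of them. For small $\varepsilon$, all values of $R_k$ that occur are small, and all the points lie within $\frac18$ of $\bar x$. The procedure therefore ends with (4.1).

Lemma 4, applied to $X_1$ and $X_2$, and Lemma 6(3) bound $\epsilon_k$ by a constant times a positive power of $\sigma_k$. Combining this with (4.1) and (3.11), we find a constant $\theta\in(0,1]$ such that

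$$\sup_{l\ge k}\|u^l-u^k\|=O(\sigma_k^\theta),\qquad T_k:=\sum_{l\ge k}\sigma_l^2=O(\sigma_k^\theta).$$

Since $\sigma_k^2=T_k-T_{k+1}$, we obtain $T_{k+1}\le T_k-c'T_k^{2/\theta}$ for some $c'>0$. Hence $T_k=O(k^{-\theta/(2-\theta)})$. As $\sigma_k\le\sqrt{T_k}$, Lemma 6(3) gives (1).

(2) Take $p=\bar x$. The hypothesis and Lemma 6(3) give $R_k^q=O(\sigma_k)$. Define the small number $\tilde R_k$ by $\psi(\tilde R_k)=\Phi_k$. By (3.11), it is comparable with $R_k$. If it vanishes, the sequence has reached its limit. Otherwise, since $\psi$ is convex near $0$ and $\psi'(t)\le t\log(1/t)$,

$$(\tilde R_k-\tilde R_{k+1})\,\tilde R_k\log\frac1{\tilde R_k}\ \ge\ \psi(\sigma_k)\ \ge\ c'\tilde R_k^{2q}\log\frac1{\tilde R_k}.$$

Thus $\tilde R_{k+1}\le\tilde R_k-c'\tilde R_k^{2q-1}$. This gives the stated rates for $R_k$, and hence for $\omega^k$. □

By Lemma 4, the hypothesis of part (2) holds for some $q$ at every isolated solution.

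## 5. Examples

The first example shows that convergence is not global for non-convex $C$, even when $Q$ is convex and the iterates are bounded. So the assertion of [4] recalled in Section 1 cannot be read as a global convergence statement.

**Example 1.** Let $A=I$, $C=\{(0,1),(0,-1),(2,0)\}$, $Q=\mathbb R\times\{0\}$ and $H=0$. This problem is feasible. For any $\beta>0$, $G\succeq0$ and $0<\tau<2$, put $\zeta=4/(4+\beta(2-\tau))$. Then

$$x^k=(0,(-1)^k\zeta),\qquad y^k=0,\qquad\lambda^k=\tfrac\beta2(\gamma-s)x^k$$

is a sequence of Algorithm 1.

Indeed, (3.1a) gives $y^{k+1}=0$, and then $\lambda^{k+\frac12}/\beta=-\frac\tau2x^k$. The point of $C$ nearest to this vector is $c=(0,(-1)^{k+1})$. Hence $x^{k+1}=(2c+\lambda^{k+\frac12})/(2+\beta)=-x^k$, and (3.1d) gives $\lambda^{k+1}=-\lambda^k$.

The second example satisfies all of Assumption 1 except the rank condition.

**Example 2.** Let $C=\mathbb R^2$ and $A(t,p)=(t,p,0,0)$. For a small $\varepsilon>0$, let $Q\subset\mathbb R^4$ be the union of the four arcs

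$$\begin{aligned}\Gamma_1(t)&=(t,0,2t^3,t^3),&\Gamma_2(t)&=(t,t^2,0,-t^2),\\\Gamma_3(t)&=(t,t^2,-t^7,0),&\Gamma_4(t)&=(t,0,t^2,0),\end{aligned}\qquad0\le t\le\varepsilon.$$

The only solution of (1.1) is $x=0$. Take the classical parameters $\gamma=0$, $s=1$, $G=H=0$, and any $\beta>0$.

**Theorem 4.** If $\varepsilon$ in Example 2 is sufficiently small, then every sequence with $\lambda^0=0$ and $x^0=(t_0,0)$, $0<t_0\le\varepsilon$, fails to converge. It satisfies $\|x^k\|\ge\varepsilon/4$ for all large $k$.

*Proof.* Write $x^k=(t,p)$ and $\lambda^k=\beta(0,0,\mu)$ with $\mu\in\mathbb R^2$. One step is

$$(t_+,p_+,v)\in P_Q(t,p,-\mu),\qquad\mu_+=\mu+v.\tag{5.1}$$

Say that a *round* starts at a state with $p=0$, $t=\vartheta\in(0,\varepsilon]$ and $\|\mu\|\le\vartheta^2/100$. Put $P=p/\vartheta^2$ and $\eta=\mu/\vartheta^2$. All error terms below are uniform as $\varepsilon\to0$.

Assume for the moment that $|t-\vartheta|\le\vartheta^{3/2}$ during the round. While $P$ and $\eta$ are bounded, we have $t_+-t=O(\vartheta^2)$. The squared distance from $(t,p,-\mu)$ to $\Gamma_i$ is $\|\mu\|^2+\vartheta^4(c_i+o(1))$, where

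$$c_1=P^2,\qquad c_2=(P-1)^2+1-2\eta_2,\qquad c_3=(P-1)^2,\qquad c_4=P^2+1+2\eta_1.$$

Comparing these numbers shows that the round has four phases.

(a) The projections lie on $\Gamma_1$. The vector $\eta$ moves in small steps in the direction $(2,1)$ until $\eta=(\ell,1)+o(1)$, where $|\ell-2|\le0.03$.

(b) One projection lies on $\Gamma_2$. Afterwards $P=1+o(1)$ and $\eta=(\ell,0)+o(1)$.

(c) The projections lie on $\Gamma_3$ until $\eta=(-1,0)+o(1)$.

(d) One projection lies on $\Gamma_4$. Afterwards $p=0$ and $\eta=o(1)$, so a new round starts.

Let $\Delta$ denote the increment in one step. If $t_+<\varepsilon$, the first-order condition for the projection, multiplied by $t_+$, is

$$t_+\Delta t+2p_+\Delta p+\kappa\langle v,\mu_+\rangle=0,\tag{5.2}$$

where $\kappa=3,2,7,2$ in the four phases. Equivalently,

$$\Delta(t^2+2p^2)+\kappa\,\Delta\|\mu\|^2=-(\Delta t)^2-2(\Delta p)^2-\kappa\|v\|^2.\tag{5.3}$$

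In (a) and (c) we have $\Delta t\,\Delta p\ge0$, so (5.2) gives $\Delta t,\Delta p=O(\|v\|)$. In these phases $\|v\|=O(\vartheta^3)$ and $\sum\|v\|=O(\vartheta^2)$. Their right-hand sides in (5.3) therefore sum to $o(\vartheta^4)$. In each of (b) and (d), $\Delta t=O(\vartheta^3)$, and the right-hand side is $-(4+o(1))\vartheta^4$.

Consequently, $t^2$ changes by $O(\vartheta^4)$ over any consecutive steps of the round with $t_+<\varepsilon$. A first step with $t_+=\varepsilon$ can occur only if $\varepsilon=\vartheta+O(\vartheta^2)$. Thus $t=\vartheta+O(\vartheta^2)$ throughout, which justifies the provisional assumption by induction on the steps.

If $t$ reaches $\varepsilon$ during the round, the next round starts with $t\ge\varepsilon/2$. Otherwise, summing (5.3) shows that $t^2$ increases during the round by at least

$$\big(-3(\ell^2+1)+2+7(\ell^2-1)+2-8+o(1)\big)\vartheta^4=(4\ell^2-14+o(1))\vartheta^4\ge\vartheta^4.$$

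Hence all but finitely many rounds start with $t\ge\varepsilon/2$. In those rounds $t\ge\varepsilon/4$, and $p$ takes both the value $0$ and a value of at least $\varepsilon^2/16$. □

**Remark 3.** With $z=(t,p,-\mu)$, iteration (5.1) is the Douglas–Rachford method, that is, (3.12) with $\alpha=1$, for $Q$ and the plane $\mathbb R^2\times\{0\}$. So Corollary 2 is false at $\alpha=1$.

## 6. Conclusions

Under Assumption 1, the partial symmetric regularized ADMM converges locally to a solution of the SFP at a polynomial rate, for arbitrary closed semi-algebraic sets and every penalty parameter. As a special case, RAAR converges locally for every relaxation parameter in $(0,1)$. The examples show that global convergence fails, and that local convergence can fail without the rank condition. The general exponent in Theorem 3(1) and the size of the neighborhood are not explicit, and dual step sizes greater than one are not covered.
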